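# Imitation without Bounds on Payoffs: The Role of Rare Large Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinite population plays a multi-armed bandit whose payoffs have finite variance but no known bounds. Individuals remember only their last pull and observe a random number $N$ of others. We call sampling *thick* if $\sum_n n^{-3/2}\sqrt{-\log \Pr(N\ge n)}<\infty$. This allows the expected sample size to be arbitrarily close to one.

Under thick sampling, a single rule can lead the population to the efficient actions in every bandit, from every state in which all actions are played, if and only if there are at least three actions. When $\Pr(N\ge n)$ decays at most polynomially, a version of *'imitate the best average'* with a quorum is such a rule. When $N$ is bounded there is none.

Given a bound on the variances, and for any number of actions from two upwards, a *strictly improving* rule exists if and only if sampling is thick.

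## 1 Introduction

This paper asks whether individuals who merely imitate can find the action with the highest expected payoff when they know nothing about the range of the payoffs. The setting is that of Schlag [12]. The members of a large population repeatedly face the same multi-armed bandit. Before choosing, an individual sees the last actions and payoffs of some other individuals. She has forgotten everything that preceded her own last pull.

Each of the classical rules has a limitation. Proportional imitation (Schlag [13], [14]) is *strictly improving*: it raises the average payoff whenever actions of different quality are in use. But it needs a known bounded range of payoffs and a randomizing device. 'Imitate the best' needs neither, and is strictly improving when all actions share the same noise, but under general noise it can eliminate the efficient action. 'Imitate the best average' responds to expected payoffs when samples are large, but it keeps inferior actions alive. This comparison, made in [12], leaves open whether one rule can be exactly efficient in all bandits.

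We first show that no rule can if the sample size is bounded, whatever the number of actions (Theorem 1). We therefore make one change to the model and let the sample size $N$ be random. Only the tail of its distribution will matter. In all our positive results the expected sample size can be arbitrarily close to one.

Our first main result is that one rule then suffices for all bandits with finite variances, provided there are at least three actions and large samples are not too rare. When $\Pr(N\ge n)$ decays at most polynomially the rule is simple (Theorem 2). An individual acts only if she has seen every action sufficiently often. She then favors the action with the best average and, to a lesser degree, a fixed default action. The default makes some action rare, so that only individuals with large samples reach the quorum, and their averages are reliable. With a less explicit rule the result holds whenever

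$$\sum_{n\ge1} n^{-3/2}\sqrt{-\log \Pr(N\ge n)}<\infty \tag{1}$$

(Theorem 7). With two actions it fails for every distribution of $N$.

Our second main result determines when the bounded range can be dropped from the theory of strictly improving rules. For bandits with a given bound on the variances, such a rule exists if and only if (1) holds (Theorem 8). The condition is the same under every superlinear moment bound on the noise. Thus Poisson and geometric sample sizes fail even for sub-Gaussian noise, while lognormal sample sizes succeed. Under (1) we also characterize all sets of bandits on which some continuous imitating rule is strictly improving (Theorem 4). In particular, one rule covers idiosyncratic noise, symmetric noise and noise with a given variance bound at the same time.

Finally, if the tail of $N$ has no abrupt drops, neither learning in every bandit nor strict improvement requires a randomizing device (Proposition 11).

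## 2 The Setting

Let $A=\{1,\dots,K\}$, $K\ge2$, be the set of actions. A *bandit* $P=(P_i)_{i\in A}$ assigns to each action a payoff distribution on $\mathbb R$ with finite variance. We write $\pi(Q)$ for the mean of a distribution $Q$, and $\pi_i=\pi(P_i)$. Actions that maximize $\pi_i$ are *efficient*, and $b$ denotes the efficient action with the lowest index. The *noise* of an action is its payoff minus its mean. Noise is *idiosyncratic* if it has the same distribution for all actions.

A *state* $x\in\Delta(A)$ lists the population shares of the actions. Let $\underline x=\min_i x_i$. The state is *interior* if $\underline x>0$. An *observation* is a pair $z=(a,u)\in E=A\times\mathbb R$ of an action and a payoff. In state $x$ it has distribution

$$\nu=\sum_i x_i\,\delta_i\otimes P_i .$$

In each round a proportion $\alpha\in(0,1]$ of the individuals revise their action. Each of them knows her own last pull $z_0$ and sees $z_1,\dots,z_N$. These observations are independent with distribution $\nu$. The sample size $N\ge1$ is finite and is drawn independently of everything else. Let

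$$w_n=\Pr(N=n),\qquad T(n)=\Pr(N\ge n).$$

The model of [12] is the case of constant $N$.

Sampling is *thick* if (1) holds, with $-\log0=\infty$, and *thin* otherwise. Bounded, Poisson and geometric sample sizes are thin. Power laws, lognormal tails and tails $\exp(-n^{a})$ with $0<a<1$ are thick. A tail $\exp(-n/(\log n)^a)$ is thick precisely when $a>2$.

A *rule* $F$ is a sequence of Borel functions $F_n:E^{n+1}\to\Delta(A)$. It may depend on the distribution of $N$, but not on the bandit, the state or the round. When everyone follows $F$, the state after $x$ is

$$x'=(1-\alpha)x+\alpha\sum_n w_n\int F_n\,d\nu^{n+1}. \tag{2}$$

The rule is *imitating* if it only chooses actions that occur in $z_0,\dots,z_n$. It is *continuous* if every $F_n$ is continuous, and *symmetric* if it commutes with all relabelings of the actions.

Let $\mathcal G$ be a set of bandits and let $EIP(F,x)=\sum_i\pi_i(x_i'-x_i)$.

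- $F$ is *strictly improving on* $\mathcal G$ if, in each bandit in $\mathcal G$, $EIP(F,x)\ge0$ for all $x$, with strict inequality whenever $x_ix_j>0$ for some $i,j$ with $\pi_i\ne\pi_j$.
- $F$ *learns on* $\mathcal G$ if, in each bandit in $\mathcal G$ and from each interior state $x^0$, the total share of the efficient actions in $x^t$ tends to $1$.

Let $\psi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing with $\psi(0)=0$. We write $\mathcal G_\psi$ for the set of bandits with

$$\int\psi(|u-\pi_i|)\,dP_i(u)\le1\quad\text{for all } i.$$

The means are unrestricted. The choice $\psi(t)=t^2/\sigma^2$ bounds the variances by $\sigma^2$, and $\psi=0$ gives all bandits. We call $\psi$ *superlinear* if $\psi(t)/t\to\infty$ as $t\to\infty$.

Our negative results use only the bandits $P^Q=(Q,\delta_0,\dots,\delta_0)$ with finitely supported $Q$. Our positive results use only rules under which an individual either keeps her action or adopts that of her *first contact* $z_1$. Suppose the adoption probability does not depend on $z_0$, and has expectation $\sigma_l$ when the first contact plays $l$. Then (2) becomes

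$$x_l'=x_l\,[1+\alpha(\sigma_l-\sigma\cdot x)]. \tag{3}$$

Let $\mathcal M$ be the set of probability measures on $E$. With the weak topology it is separable and metrizable.

**Remark 1** *Let $g_n:E^{n+1}\to[-1,1]$ be Borel functions. Then*

$$G(\nu)=\sum_n w_n\int g_n\,d\nu^{n+1} \tag{4}$$

*is continuous on $\mathcal M$ in total variation. If all $g_n$ are continuous then $G$ is weakly continuous.*

Indeed, each term has the stated property and the series converges uniformly. In particular $x'$ is always a continuous function of $x$.

## 3 Bounded Sampling

It is noted in [12] that strictly improving rules need bounded payoffs. Learning is a different matter, since with three or more actions the population might reach the efficient action by a detour. When samples are bounded no detour helps.

**Theorem 1** *If $N$ is bounded then, for every $K\ge2$, no rule learns on the set of all bandits.*

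**Proof.** Let $N\le n^*$ and fix a rule. In the bandit $P^Q$ the dynamic (2) is determined by the finitely many numbers

$$\int F_n(a_0,u_0,\dots,a_n,u_n)_j\,dP^Q_{a_0}(u_0)\cdots dP^Q_{a_n}(u_n),\qquad n\le n^*,\ a\in A^{n+1},\ j\in A.$$

Collect them in a vector $\Phi(Q)$. It suffices to find two distributions with the same $\Phi$ and with means of opposite sign, because learning requires $x_1^t\to1$ for one and $x_1^t\to0$ for the other.

For a finite set $S\subset\mathbb R\setminus\{-1\}$ substitute $Q=\delta_{-1}+\sum_{s\in S}q_s(\delta_s-\delta_{-1})$. Then $\Phi$ becomes a polynomial map $\Phi_S(q)$ of degree at most $n^*+1$. Its coefficients are bounded in terms of $n^*$ and $|S|$, wherever the points of $S$ lie.

Let $r$ be the largest rank of the Jacobian of $\Phi_S$ over all $S$ and $q$, and fix a nonempty $S$ at which it is attained. A nonzero polynomial does not vanish on an open set. So some $r\times r$ minor is nonzero at a point $q^*$ whose coordinates are positive and so small that $Q$ is a probability distribution with negative mean. Let $\Phi^*$ consist of the $r$ components of $\Phi$ that enter this minor.

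Now add a large point $y$ to $S$, with weight $\epsilon$. By the implicit function theorem there is a smooth curve $(q(\epsilon),\epsilon)$, $0\le\epsilon\le\epsilon_0$, with $q(0)=q^*$, along which $\Phi^*$ is constant, the minor is nonzero and $Q$ is a probability distribution. (If $r=0$ take $q(\epsilon)=q^*$.) We may choose $\epsilon_0>0$ independently of $y$. Indeed, the matrix to be inverted at $(q^*,0)$ does not depend on $y$, and the first and second derivatives of $\Phi_{S\cup\{y\}}$ near that point are bounded uniformly in $y$.

Since $r$ is maximal, along the curve the gradient of every component of $\Phi$ is a linear combination of the gradients of the components of $\Phi^*$. Hence all of $\Phi$ is constant along the curve. At its end the mean of $Q$ is at least $\epsilon_0y-1-\max_{s\in S}|s|$, which is positive for large $y$. ■

## 4 Unbounded Sampling

### 4.1 'Imitate the Best Average' with a Quorum

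Let $K\ge3$ and call action $3$ the *default*. For $j\in A$ define $\rho^j\in\mathbb R^K$ by

$$\rho^j_l=\begin{cases}1/2&\text{if } l=j,\\ 1/3&\text{if } l=3\ne j,\\ 0&\text{otherwise.}\end{cases}$$

Given an integer $q_0$, the *quorum rule* prescribes the following to an individual with sample size $n$.

1. If some action occurs fewer than $q(n)=\max\{q_0,\lceil\sqrt n\rceil\}$ times in $z_2,\dots,z_n$, she keeps her action.
2. Otherwise she computes the average payoff $\bar u_j$ of each action in $z_2,\dots,z_n$. The *winner* is the action $j$ that maximizes $\bar u_j-jn^{-1/8}$, the lowest such $j$ in case of a tie.
3. If $j$ is the winner and her first contact plays $l$, she adopts $l$ with probability $\rho^j_l$.

The term $jn^{-1/8}$ serves only to select one action when several are efficient.

**Theorem 2** *Let $K\ge3$ and assume $T(n)\ge cn^{-d}$ for some $c,d>0$ and all $n$. Then the quorum rule with $q_0>2d$ learns on the set of all bandits. More precisely, $1-x_b^t=O(t^{-1/(36d)})$, where the implied constant may depend on the bandit and on the interior initial state.*

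The role of the default is isolated in a lemma that we will use again later.

**Lemma 3** *Let $K\ge3$ and $b\in A$. Let $\gamma_1,\dots,\gamma_K$ be nonnegative continuous functions on the interior states whose sum $\gamma$ satisfies $0<\gamma\le1$. Assume that $\gamma_b(x)/\gamma(x)\to1$ as $\underline x\to0$. Consider the dynamic*

$$x_l'=x_l\Big[1+\sum_j\gamma_j(x)\,(\rho^j_l-\rho^j\cdot x)\Big] \tag{5}$$

*from an interior state $x^0$, and let $s_t=\sum_{\tau<t}\gamma(x^\tau)$. Then $s_t\to\infty$, $\underline x^t\ge\underline x^0e^{-s_t}$ and $1-x_b^t=O(e^{-s_t/18})$.*

**Proof.** Put $r=\sum_j(\gamma_j/\gamma)\rho^j$. The share of action $l$ is multiplied by $\Gamma_l=1+\gamma(r_l-r\cdot x)$, and

$$e^{-\gamma}\le1-\gamma/2\le\Gamma_l\le3/2.$$

This gives the bound on $\underline x^t$. If $s_t$ were bounded, the state would stay in a compact set of interior states. On that set $\gamma$ has a positive minimum, which contradicts the boundedness of $s_t$. Hence $s_t\to\infty$.

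In every state $r_3\ge1/3$ and $(r_1+r_2)/2\le1/4$. Therefore

$$\sqrt{\Gamma_1\Gamma_2}\le\frac{\Gamma_1+\Gamma_2}2\le\Gamma_3-\frac\gamma{12}\le\Gamma_3\Big(1-\frac\gamma{18}\Big).$$

So $\sqrt{x_1^tx_2^t}/x_3^t\to0$, and thus $\underline x^t\to0$. By assumption, $r$ then tends to $\rho^b$ along the trajectory. For $l\ne b$ we have $\rho^b_b-\rho^b_l\ge1/6$, so eventually $r_b-r_l\ge1/12$. From then on $x_l/x_b$ is multiplied in each round by at most $1-\gamma/18$. ■

**Proof.** (of Theorem 2) Fix a bandit. Let $p_j(x)$ be the probability that the quorum is reached and $j$ is the winner, and let $p=\sum_jp_j$. By (3) the dynamic is (5) with $\gamma_j=\alpha p_j$. These functions are continuous by Remark 1.

We first bound $p$ from below. Let $n\ge C/\underline x^2$, where $C$ is a large constant that depends only on $q_0$ and $K$. The number of occurrences of a given action in $z_2,\dots,z_n$ is binomial with mean

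$$\mu\ge(n-1)\underline x\ge\tfrac12\sqrt{Cn}\ge\max\{2q(n),8K\}.$$

By Chebyshev's inequality it is below $\mu/2$ with probability at most $4/\mu\le1/(2K)$. So the quorum is reached with probability at least $1/2$, and for some $c_1>0$,

$$p(x)\ge\tfrac12\,T(\lceil C/\underline x^2\rceil)\ge c_1\underline x^{2d}. \tag{6}$$

Next we bound the probability of a wrong winner. Let $v$ be the largest variance in the bandit. Condition on $N=n$ and on a sequence of sampled actions that reaches the quorum. Each $\bar u_j$ has variance at most $v/\sqrt n$. So with probability at least $1-4Kvn^{-1/4}$ we have $|\bar u_j-\pi_j|<\frac12n^{-1/8}$ for all $j$. On this event $b$ beats every other efficient action, and if $n$ is large it also beats every inefficient action.

A sample of size at most $L$ contains the rarest action $q_0$ times with probability at most $(L\underline x)^{q_0}$. Together with (6) we obtain, for all large $L$,

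$$\frac{p(x)-p_b(x)}{p(x)}\le\frac{L^{q_0}}{c_1}\,\underline x^{\,q_0-2d}+4KvL^{-1/4}.$$

Letting first $\underline x\to0$ and then $L\to\infty$ shows that Lemma 3 applies.

It remains to find the rate. By (6) and the lemma, $s_{t+1}-s_t\ge c_2e^{-2ds_t}$ for some $c_2>0$. Hence $e^{2ds_{t+1}}\ge e^{2ds_t}+2dc_2$, and so $e^{-s_t/18}\le(2dc_2t)^{-1/(36d)}$. ■

The efficient action may well be the one that first becomes rare. It can recover without bringing small samples back into play, because another action becomes rare in its place. With two actions, exchanging the rare action would mean passing through states in which neither is rare.

### 4.2 Thick Sampling

We now turn to strictly improving rules. For a set of bandits $\mathcal G$ and $i\ne j$ let

$$S_{ij}=\{(P_i,P_j):P\in\mathcal G,\ \pi_i<\pi_j\},\qquad S'_{ij}=\{(P_i,P_j):P\in\mathcal G,\ \pi_i>\pi_j\}.$$

We call $\mathcal G$ *separated* if, for all $i\ne j$, $S_{ij}$ is disjoint from the weak closure of $S'_{ij}$. In words, passing to a limit within the set cannot strictly reverse the ranking of two actions.

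**Theorem 4** *Assume that sampling is thick. There is a continuous imitating rule that is strictly improving on $\mathcal G$ if and only if $\mathcal G$ is separated. In that case the rule can be chosen so that it also learns on $\mathcal G$.*

It is convenient to restate (1) in terms of quantiles. For $k\ge1$ let $n_k$ be the largest $n$ with $T(n)\ge\exp(-4^k)$, so that

$$\Pr(N>n_k)<\exp(-4^k)\le T(n_k). \tag{7}$$

Write $\ell(n)=\sqrt{-\log T(n)}$. Then $n>n_k$ if and only if $\ell(n)>2^k$. Hence $\sum_{k:\,n_k<n}2^k$ lies between $\ell(n)-2$ and $2\ell(n)$. Also, $\sum_{n>m}n^{-3/2}$ lies between $m^{-1/2}$ and $2m^{-1/2}$. Exchanging the order of summation shows that sampling is thick if and only if

$$\sum_k\frac{2^k}{\sqrt{n_k}}<\infty. \tag{8}$$

Call $H:\mathcal M\to\mathbb R$ *estimable* if there are continuous functions $h_n:E^{n-1}\to[-1,1]$ with

$$H(\nu)=\sum_nw_n\int h_n\,d\nu^{n-1}\quad\text{for all }\nu .$$

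Thus $h_N(z_2,\dots,z_N)$ is a bounded unbiased estimate of $H(\nu)$. Although every individual sample may mislead, the next lemma lets the errors cancel exactly outside any given open set.

**Lemma 5** *If sampling is thick then for every weakly open $U\subseteq\mathcal M$ there is an estimable $H$ with $H>0$ on $U$ and $H=0$ outside $U$.*

**Proof.** *Step 1: reduction.* It suffices to find, for each $\nu_0\in U$, a nonnegative estimable function that is positive at $\nu_0$ and zero outside $U$. Estimable functions are weakly continuous, so the sets on which these functions are positive form an open cover of $U$. Take a countable subcover, with functions $H_1,H_2,\dots$, and put $H=\sum_r2^{-r}H_r$.

Fix $\nu_0\in U$. There are $\epsilon>0$ and a continuous $g=(g_1,\dots,g_J):E\to\mathbb R^J$ with $\sum_l|g_l|\le1$ such that $U$ contains every $\nu$ with $|\int g\,d\nu-\mu_0|\le\epsilon$. Here $\mu_0=\int g\,d\nu_0$ and $|\cdot|$ is the maximum norm. Below, $C$ denotes constants that do not depend on $k$, $m$ or $\xi$.

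*Step 2: a bump function.* Let $R_0=0$ and $R_k=2^k\sqrt{n_k}$. By (8) we can choose $k_0$ with $\sum_{k\ge k_0}36\cdot4^k\,e/R_k\le\epsilon$. Add up independent random variables, of which $36\cdot4^k$ are uniform on $[-e/R_k,e/R_k]$ for each $k\ge k_0$. The sum lies in $[-\epsilon,\epsilon]$ and has characteristic function

$$\chi(t)=\prod_{k\ge k_0}\left(\frac{\sin(et/R_k)}{et/R_k}\right)^{36\cdot4^k}\ge0.$$

The factor with index $k_0$ is at most $C/(1+t^2)$. The factor with index $k$ is at most $\exp(-36\cdot4^k)$ when $|t|\ge R_k$. Hence for $\xi\in\mathbb R^J$ and $k>k_0+1$,

$$\prod_l\chi(\xi_l)\le C\exp(-9\cdot4^k)\prod_l\frac1{1+\xi_l^2}\qquad\text{if }|\xi|\ge R_{k-1}. \tag{9}$$

As $\chi$ is integrable and nonnegative, the sum has a continuous density $\beta$ with $\beta(0)>0$. Define

$$B(\nu)=\prod_l\beta\Big(\int g_l\,d\nu-\mu_{0,l}\Big)=\int_{\mathbb R^J}\theta(\xi)\exp\Big(\mathrm i\,\xi\cdot\!\int g\,d\nu\Big)d\xi,$$

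where $\theta(\xi)=(2\pi)^{-J}e^{-\mathrm i\xi\cdot\mu_0}\prod_l\chi(\xi_l)$. This function is nonnegative, positive at $\nu_0$ and zero outside $U$. We show that a positive multiple of it is estimable.

*Step 3: an unbiased estimate.* For $R_{k-1}\le|\xi|<R_k$ put $\lambda=\lambda(\xi)=n_k/16$ and $\Lambda=\sqrt{\lambda^2+|\xi|^2}$. The exponential series gives

$$\exp\Big(\mathrm i\,\xi\cdot\!\int g\,d\nu\Big)=\sum_{m\ge0}\frac{e^{-\lambda}}{m!}\int\prod_{s=1}^m\big(\lambda+\mathrm i\,\xi\cdot g(z_s)\big)\,d\nu^m,$$

and each factor in the product has modulus at most $\Lambda$. Accordingly, let

$$f_m(z_1,\dots,z_m)=\operatorname{Re}\int\theta(\xi)\frac{e^{-\lambda}}{m!}\prod_{s=1}^m\big(\lambda+\mathrm i\,\xi\cdot g(z_s)\big)\,d\xi .$$

Then

$$\sum_{m\ge0}\frac{\sup|f_m|}{T(m+1)}\le I:=\int|\theta(\xi)|\,W(\xi)\,d\xi,\qquad W(\xi)=\sum_{m\ge0}\frac{e^{-\lambda}\Lambda^m}{m!\,T(m+1)}. \tag{10}$$

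Step 4 shows that $I<\infty$. Granting this, dominated convergence shows that each $f_m$ is continuous and that $B(\nu)=\sum_m\int f_m\,d\nu^m$. Put

$$h_n(z_1,\dots,z_{n-1})=\frac1I\sum_{m=0}^{n-1}\frac{f_m(z_1,\dots,z_m)}{T(m+1)}.$$

By (10), $|h_n|\le1$. Since $\sum_{n>m}w_n=T(m+1)$, we have $\sum_nw_n\int h_n\,d\nu^{n-1}=B(\nu)/I$.

*Step 4: $I$ is finite.* Since $\ell$ is nondecreasing, $\ell(m)/\sqrt m\le\sum_{n>m}\ell(n)n^{-3/2}\to0$. Hence $1/T(m+1)\le C2^m$, and in particular $W$ is bounded on bounded sets.

Let $R_{k-1}\le|\xi|<R_k$. Then $\Lambda-\lambda\le|\xi|^2/(2\lambda)\le8\cdot4^k$. By (7), the terms of $W$ with $m<n_k$ therefore sum to at most $\exp(9\cdot4^k)$.

By (8), $R_k\le n_k/16$ for large $k$, and then $e\Lambda\le e\sqrt2\,n_k/16\le n_k/4$. For $m\ge n_k$ this gives $\Lambda^m/m!\le(e\Lambda/m)^m\le4^{-m}$, so the remaining terms sum to at most $C$. Thus $W(\xi)\le C\exp(9\cdot4^k)$, and (9) shows that $I<\infty$. ■

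**Proof.** (of Theorem 4) Let $F$ be continuous, imitating and strictly improving on $\mathcal G$. In the state with $x_i=x_j=1/2$, the change $x_j'-x_j$ is a weakly continuous function of $(P_i,P_j)$, and $EIP=(\pi_j-\pi_i)(x_j'-x_j)$. This function is positive on $S_{ij}$ and negative on $S'_{ij}$. So $\mathcal G$ is separated.

Conversely, let $\mathcal G$ be separated. On the open set of $\nu\in\mathcal M$ with $x_ix_j>0$, the conditional distributions $P_i$ and $P_j$ depend continuously on $\nu$. Hence

$$U_{ij}=\{\nu: x_ix_j>0\text{ and }(P_i,P_j)\notin\overline{S'_{ij}}\}$$

is open. Let $H_{ij}$ and $h_n^{ij}$ be given by Lemma 5. For bandits in $\mathcal G$ and states with $x_ix_j>0$,

$$H_{ij}>0\ \text{ if }\pi_i<\pi_j,\qquad H_{ij}=0\ \text{ if }\pi_i>\pi_j. \tag{11}$$

Let an individual who plays $i$, and whose first contact plays $j\ne i$, adopt $j$ with probability $\frac12+\frac14h_n^{ij}(z_2,\dots,z_n)$. This rule is continuous and imitating, and

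$$x_j'-x_j=\frac\alpha4\sum_{i\ne j}x_ix_j(H_{ij}-H_{ji}),\qquad EIP(F,x)=\frac\alpha4\sum_{i\ne j}x_ix_jH_{ij}\,(\pi_j-\pi_i),$$

where the last sum runs over ordered pairs. By (11) the rule is strictly improving.

Let $y$ be the total share of the efficient actions. Its increment is a continuous function of $x$, and by (11) it is nonnegative, and positive when $0<y<1$. It is therefore bounded away from zero on each compact set $\{y^0\le y\le1-\epsilon\}$ with $y^0>0$. So $y^t\to1$. ■

**Corollary 6** *Assume that sampling is thick and let $\psi$ be superlinear. Let $\mathcal G$ consist of (i) all bandits with idiosyncratic noise, (ii) all bandits in which each $P_i$ is symmetric about its mean, and (iii) all bandits in $\mathcal G_\psi$. Then one imitating rule is strictly improving on $\mathcal G$ and learns on $\mathcal G$.*

**Proof.** Suppose that $(Q_r,Q_r')\in S'_{ij}$ converges weakly to $(Q,Q')\in S_{ij}$. We may assume that all terms come from bandits of the same kind. We derive the contradiction $\pi(Q)\ge\pi(Q')$.

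In case (i), $Q_r$ first order stochastically dominates $Q_r'$, and this relation passes to the limit. In the other two cases it suffices to show that the means converge. In case (ii) the means $\pi(Q_r)$ are medians, so they are bounded by tightness. Each of their limit points is a center of symmetry of $Q$, and hence equals $\pi(Q)$. In case (iii) the noise terms are uniformly integrable. As $(Q_r)$ is tight, the means are bounded. So $(Q_r)$ is uniformly integrable and $\pi(Q_r)\to\pi(Q)$. The same arguments apply to $Q'_r$. ■

Lemma 5 also extends the learning result of Section 4.1 to much lighter tails.

**Theorem 7** *If sampling is thick and $K\ge3$ then there is an imitating rule that learns on the set of all bandits.*

**Proof.** Let $[u]_M$ be the point of $[-M,M]$ closest to $u$. On the open set of $\nu\in\mathcal M$ with $\underline x>0$, the scores

$$v_j(\nu)=\int[u]_{1/\underline x}\,dP_j(u)-j\sqrt{\underline x}$$

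are weakly continuous. This set is covered by the open sets

$$U_j=\{\nu:\underline x>0,\ v_j>\max_lv_l-\tfrac12\sqrt{\underline x}\}.$$

Let $H_j$ and $h_n^j$ be given by Lemma 5. Let an individual whose first contact plays $l$ adopt $l$ with probability

$$\frac12+\frac1{2K}\sum_jh_n^j(z_2,\dots,z_n)\,\rho_l^j\in\Big[\frac14,\frac34\Big].$$

By (3) the dynamic is (5) with $\gamma_j=\alpha H_j/(2K)$, and $0<\gamma\le1$ in interior states.

Fix a bandit. Since $|u-[u]_M|\le u^2/M$, we have $v_j=\pi_j-j\sqrt{\underline x}+O(\underline x)$. For small $\underline x$ it follows that $v_b-v_j>\frac12\sqrt{\underline x}$ for all $j\ne b$. Then $\gamma_b=\gamma$, and Lemma 3 applies. ■

### 4.3 The Exact Threshold

We now show that condition (1) cannot be weakened in Corollary 6, and that a superlinear bound is needed in its part (iii). The rules considered here need not be imitating or continuous.

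**Theorem 8** *For every $K\ge2$, every $\psi$ as in Section 2 and every distribution of $N$, the following are equivalent.*

*(a) Some rule is strictly improving on $\mathcal G_\psi$.*

*(b) Some symmetric rule learns on $\mathcal G_\psi$.*

*(c) $\psi$ is superlinear and sampling is thick.*

*If $K=2$, the word "symmetric" may be omitted from (b).*

The main step is a counterpart of Lemma 5. Under thin sampling, errors that cancel locally must cancel globally.

**Lemma 9** *Assume that sampling is thin. Let $G$ be as in (4), let $\nu_0,\nu_1\in\mathcal M$ and put $f(p)=G((1-p)\nu_0+p\nu_1)$. If $f$ vanishes on an interval of positive length then it vanishes on $[0,1]$.*

**Proof.** Let $f_k$ be the polynomial in $p$ obtained by keeping only the terms with $n\le n_k$. By (7),

$$|f-f_k|\le\exp(-4^k)\quad\text{on }[0,1]. \tag{12}$$

For complex $\zeta$, expanding the product measures gives $|f_k(\zeta)|\le(|\zeta|+|1-\zeta|)^{n_k+1}$. If $0<\eta\le\operatorname{Re}\zeta\le1-\eta$ then $|\zeta|+|1-\zeta|\le1+(\operatorname{Im}\zeta)^2/\eta$. Hence

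$$|f_k(\zeta)|\le\exp\big(2n_k(\operatorname{Im}\zeta)^2/\eta\big). \tag{13}$$

We use the two-constants theorem (see [11]) in the following form. If a polynomial is bounded in modulus by $M_1$ on the disc $|\zeta-c|\le r$ and by $M_0\le M_1$ on the radius $[c-r,c]$, then it is bounded by $\sqrt{M_0M_1}$ on $[c,c+r/6]$. This holds because, in the disc slit along that radius, the harmonic measure of the slit at $c+tr$ is $1-\frac4\pi\arctan\sqrt t$, which is at least $1/2$ for $0<t\le1/6$.

Let $f=0$ on $[p_0,p_1]$, where $p_0<p_1$, and let $p\in(p_1,1)$. Choose $\eta>0$ with $2\eta\le p_1-p_0$ and $2\eta\le1-p$. Then $\eta\le1/4$. Put

$$r_k=\eta\min\{1,2^k/\sqrt{n_k}\}.$$

We claim that for $c\in[p_1,p]$ and $k\ge2$,

$$|f|\le3\exp(-4^k)\text{ on }[p_0,c]\quad\Longrightarrow\quad|f|\le3\exp(-4^{k-1})\text{ on }[p_0,c+r_k/6]. \tag{14}$$

By (12) and the premise, $|f_k|\le4\exp(-4^k)$ on $[c-r_k,c]$. By (13), $|f_k|\le\exp(2\eta4^k)\le\exp(4^k/2)$ on the disc of radius $r_k$ about $c$. So $|f_k|\le2\exp(-4^{k-1})$ on $[c,c+r_k/6]$, and (12) gives (14).

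Since sampling is thin, (8) fails and $\sum_kr_k=\infty$. Fix $l\ge1$ and choose $m$ with $\sum_{k=l+1}^mr_k/6\ge p-p_1$. Starting from $c=p_1$, apply (14) for $k=m,m-1,\dots$ until the interval contains $p$. This happens at the latest for $k=l+1$, so $|f(p)|\le3\exp(-4^l)$. As $l$ is arbitrary, $f(p)=0$.

Exchanging $\nu_0$ and $\nu_1$ deals with the points to the left of $p_0$. Continuity deals with $0$ and $1$. ■

**Proof.** (of Theorem 8) Assume (c). Corollary 6 gives (a). The set $\mathcal G_\psi$ is invariant under relabeling of the actions. Averaging the rule over all relabelings therefore gives a symmetric rule of the same form that still satisfies (11) on $\mathcal G_\psi$. This gives (b).

For the converse, call a finitely supported $Q$ *admissible* if $P^Q\in\mathcal G_\psi$. Let $x(p)$ be the state in which action $1$ has share $p$ and the other actions have equal shares. Let $D_p(Q)=x_1'-x_1$ in state $x(p)$ and bandit $P^Q$, and put $D=D_{1/2}$. We first show that a rule as in (a) or (b) satisfies

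$$\pi(Q)\,D(Q)>0\quad\text{for all admissible }Q\text{ with }\pi(Q)\ne0. \tag{15}$$

Under (a) this is immediate, as the left side equals $EIP$. Under (b), or for any rule that learns when $K=2$, the segment of states $x(p)$ is invariant. Learning excludes interior rest points, so the continuous function $p\mapsto\pi(Q)D_p(Q)$ has no zero in $(0,1)$. If it were negative there, it would be nonpositive on $[0,1]$, and the share of the efficient actions could never increase. This proves (15).

The function $D$ has the form (4), with $\nu$ an affine function of $Q$. So it is continuous in total variation.

Suppose that $\psi$ is not superlinear. Then $\psi(t_r)\le Ct_r$ for some $C$ and some sequence $t_r\to\infty$. Choose $c>0$ with $\psi(2c)+2cC\le1$. For large $r$ the distribution

$$Q_r=\Big(1-\frac{2c}{t_r}\Big)\delta_{-c}+\frac{2c}{t_r}\,\delta_{t_r-c}$$

has mean $c$ and is admissible, so $D(Q_r)>0$. But $Q_r\to\delta_{-c}$ in total variation and $D(\delta_{-c})<0$. This is a contradiction.

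Suppose that sampling is thin. Let $Q$ be any finitely supported distribution with mean zero, admissible or not, and let $Q_p=(1-p)\delta_0+pQ$. For small $p$ we have $\int\psi(|u|)\,dQ_p<1$. For such $p$ and small $\epsilon>0$, the distributions $(1-\epsilon)Q_p+\epsilon\delta_{\pm1}$ are admissible and have means $\pm\epsilon$. By (15) and continuity, $D(Q_p)=0$ for all small $p$. Lemma 9 now gives $D(Q)=0$.

Apply this to $Q=(1-\epsilon)\delta_{-1}+\epsilon\delta_{(1-\epsilon)/\epsilon}$ and let $\epsilon\to0$. We obtain $D(\delta_{-1})=0$, contrary to (15). ■

Taking $\psi=0$ in Theorem 8 and using Theorem 7 gives the following.

**Corollary 10** *Assume that sampling is thick. A rule that learns on the set of all bandits exists if and only if there are at least three actions. No such rule is symmetric, and none is strictly improving on the set of all bandits.*

Some unequal treatment of the actions, such as the default in the quorum rule, is therefore unavoidable.

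### 4.4 Deterministic Rules

A rule is *deterministic* if it always selects an action with probability one. The randomness of the sample size can replace the individual's randomizing device.

**Proposition 11** *Assume in addition that $T(n+1)\ge\frac23T(n)$ for all large $n$. Then the conclusions of Theorem 2, Corollary 6 and Theorem 7, under their respective assumptions, are attained by deterministic imitating rules.*

**Proof.** Let the inequality hold for $n\ge\bar n$. It says that $w_n\le T(n+1)/2$. Conditioning on $N\ge\bar n$ does not decrease any $T(n)$, so we may construct the rule for the conditional distribution. Individuals with $N<\bar n$ keep their action, which only replaces $\alpha$ by $\alpha T(\bar n)$.

For $n\ge\bar n$ let $p_n(z_0,\dots,z_n)$ be the probability of adopting the action of the first contact. In Corollary 6 and Theorem 7 it can be taken in $[1/4,3/4]$. For the quorum rule we achieve this by adding $1/4$ to all adoption probabilities, which by (3) does not change the dynamic.

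Put $\epsilon_{\bar n-1}=0$. For $n\ge\bar n$ let $y_n=1$ if $\epsilon_{n-1}+w_np_n\ge w_n/2$ and $y_n=0$ otherwise, and put

$$\epsilon_n=\epsilon_{n-1}+w_n(p_n-y_n).$$

Then $y_n$ is a Borel function of $z_0,\dots,z_n$. The new rule adopts the action of the first contact exactly when $y_N=1$.

We show by induction that $|\epsilon_n|\le T(n+1)/4$. If this holds for $n-1$ then, as $T(n)=w_n+T(n+1)$,

$$-\tfrac14T(n+1)\le\epsilon_{n-1}+w_np_n\le w_n+\tfrac14T(n+1).$$

The number $w_ny_n$ is a point of $\{0,w_n\}$ closest to the middle expression. So $|\epsilon_n|\le\max\{w_n/2,\,T(n+1)/4\}=T(n+1)/4$.

Hence $\epsilon_n\to0$, and $\sum_{n\ge\bar n}w_ny_n=\sum_{n\ge\bar n}w_np_n$ for every infinite sequence of observations. The two rules therefore generate the same dynamic (2). ■

## 5 Discussion

The closest work is Schlag [12], from which we take the model, the two rules of thumb and the question. There, unbounded payoffs are accommodated either by requiring the noise to be idiosyncratic or by settling for approximate efficiency. The improving rules of Schlag [13], [14] and of Hofbauer and Schlag [4] allow general noise but assume a bounded range. Theorem 1 shows that some such concession is necessary for every fixed sample size. Theorems 2 and 7 show that none is necessary, beyond finite variances, when sampling is thick and there are at least three actions.

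Ellison and Fudenberg [3] observed that large samples make 'imitate the best average' preserve diversity. A rare action is seen by many individuals, but each of them sees it only a few times. The quorum removes this effect. It also turns rarity into an advantage, since the rarer an action is, the better informed are those who act. Random sample sizes appear in the sampling best response dynamics of Oyama, Sandholm and Tercieux [10], where selection is driven by the small samples. Here the large ones decide.

Several of our tools are borrowed. Changing a mean by placing a small mass far away is the argument of Bahadur and Savage [1], also used by Jacob and Thiery [7]. Topological conditions for deciding between hypotheses in the limit are studied by Dembo and Peres [2]. Step 3 of Lemma 5 combines the Poisson estimator with random truncation, both reviewed in [7]. The infinite convolution in Step 2 is the classical construction behind the Denjoy–Carleman theorem (see [6]). Lemma 9 is in the spirit of Bernstein's and Beurling's results on quasi-analyticity by approximation (see [8]). The rounding in Proposition 11 adapts Kakeya's greedy argument for subsums of a series.

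Lemmas 5 and 9 are also related to the simulation of one coin from another. Nacu and Peres [9] show that exponential tails of the number of tosses correspond to analytic functions, and we use their idea of extending the polynomials to complex arguments. Holtz, Nazarov and Peres [5] relate polynomial tails to Hölder classes. Condition (1) lies between these two regimes. It marks the exact point at which the expectation of a bounded statistic can vanish locally without vanishing everywhere.

Our results concern what is possible in the long run. The quorum rule needs only a bound on the exponent $d$, but the rate we prove for it is slow. The rules of Section 4.2 use the whole distribution of $N$ and are not rules of thumb. The infinite population matters, because the efficient action may become very rare before it spreads.

One case remains open. With three or more actions and sampling that is unbounded but thin, Theorem 8 excludes symmetric rules that learn in every bandit. We do not know whether an asymmetric rule can do so.
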